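# Recovering Incoherent Low-Rank Matrices From Dense Symmetric Outliers in Polylogarithmically Many Rectified Gradient Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex programs can recover a low-rank matrix when most of its entries are corrupted, but they are expensive. Factorization methods are cheap, but their outlier guarantees deteriorate as the rank grows. We prove that a modification of the alternating rectified gradient method of Kim *et al*. is both cheap and robust to dense outliers, without an initial estimate. Consider an $n\times n$ matrix of rank $r$, incoherence $\mu$, and arbitrary condition number. Each entry is observed with probability $p$ after the addition of independent symmetric noise, whose magnitude is at most $\zeta$ with probability at least $\alpha$ and is otherwise unrestricted. Let $d$ be the larger of $\mu r$ and a term logarithmic in $n$ and in the number of iterations. If the noise is identically distributed and $d\le c\alpha\sqrt{pn}$, the error bound halves at every iteration until the Frobenius error reaches the minimax order $\zeta\sqrt{rn/p}/\alpha$. The noise law need not be known, and an iteration costs at most logarithmically many factor updates. For $p=1$ and $\alpha=1/3$, no polynomial-time method allows a larger power of $n$ for $d$ unless the planted biclique conjecture fails. If the noise law varies from entry to entry, as for outliers with arbitrary magnitudes and random signs, a slower schedule reduces the error geometrically to the noise level provided that $rd\le c\alpha^5\sqrt{pn}$.**

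***Index Terms*— Alternating rectified gradient method, $l_1$-norm, leave-one-out analysis, matrix completion, robust principal component analysis (RPCA).**

## I. Introduction

FITTING a low-rank matrix in the $l_1$-norm is a standard way to protect principal component analysis against outliers. Ke and Kanade [2] did this by alternating convex programs. Kim *et al*. [1] replaced those programs by sign-gradient steps taken after a QR decomposition, which they called rectification. From a random start, their alternating rectified gradient (ARG) methods needed about 6 to 20 iterations on synthetic problems of dimension 500 to 2000. They proved that one variant reaches a subspace-wise local minimum. However, this gives no rate and does not show that the underlying matrix is found.

Strong recovery guarantees are available for convex methods. Candès *et al*. [3] showed that principal component pursuit corrects a constant fraction of randomly placed errors. Ganesh *et al*. [4] allowed any fraction below one when the signs are random, and Chen *et al*. [5] treated random errors, deterministic errors, and missing data together. For general symmetric noise, d'Orsi *et al*. [6] analyzed a penalized Huber estimator. It needs no incoherence, but its error bound grows with the largest entry of the signal. All of these estimators require a nuclear norm program. Solving it on submatrices [7] saves time only when the submatrices are themselves recoverable.

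The guarantees for fast methods allow far fewer outliers. Netrapalli *et al*. [8] tolerated a fraction $O(1/(\mu r))$ of each row and column, and the methods in [9] and [10] do not exceed this order. Wang and Wei [11] analyzed geometrically decreasing thresholds without sample splitting, for a fraction $O(1/(\kappa\mu r)^2)$, where $\kappa$ is the condition number. Chen *et al*. [12] allowed a constant fraction of outliers with random signs, but for bounded $r$ and $\kappa$, and their nonconvex iteration starts at the true solution.

Tong *et al*. [13] proved local linear convergence of a preconditioned subgradient method closely related to ARG. Their recovery result needs a restricted isometry property that entrywise observations lack. Smoothed robust losses were studied in [14] and [15], and Gong *et al*. [16] studied the optimality of the true factors for the $l_1$ cost. For matrix completion without outliers, Cai *et al*. [17] and Hariri [18] recently obtained fast multiscale methods with nearly optimal and optimal sample sizes, respectively. The method in [18], like ours, uses continuous spectral shrinkage, reuses its sample, and allows any condition number.

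In this paper, we prove global recovery guarantees for an ARG method with continuation, $l_1$-ARG$_C$, for incoherent matrices under independent symmetric noise. For a fully observed square matrix and identically distributed noise, it tolerates an outlier fraction of
$$1-O(\mu r/\sqrt n)$$
whenever $\mu r$ exceeds a logarithmic term (Theorem 1). For outliers with random signs and arbitrary magnitudes, a second schedule tolerates any fixed fraction below one for ranks up to order $n^{1/4}$ at bounded $\mu$ (Theorem 2). Both theorems also allow missing data and a limited number of arbitrary errors in each row and column. To our knowledge, no earlier global guarantee for a factorization method on general incoherent matrices allows even a constant fraction of outliers when the rank grows.

Our method differs from the two algorithms in [1], as explained in Section III, and we make no claim about those algorithms. The proof builds on leave-one-out analysis [19], [20] and on series expansions of singular vectors [8]. Its main new step is to expand the nonlinear gradient in Hadamard powers of the error and to control all powers by one tensor estimate.

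Section II gives the model. Section III describes the method and states the theorems, which are proved in Section IV. Section V shows which conditions cannot be improved.

## II. Preliminaries

We write $\|A\|$ for the spectral norm, $\|A\|_{2,\infty}$ for the largest Euclidean row norm, $\|A\|_{\max}$ for the largest absolute entry, and $\sigma_j(A)$ for the $j$th singular value. The Hadamard product is $\odot$. The letters $C$ and $c$ denote positive numerical constants that may change between occurrences. The map $\mathcal S_\lambda$ replaces each singular value $x$ by $(x-\lambda)_+$. It is nonexpansive in the Frobenius norm.

The unknown matrix $L\in\mathbb R^{m\times n}$, with $m\le n$ and $n\ge 2$, is fixed. It has rank $r$ and compact singular value decomposition $U\Sigma V^T$, and we put $\sigma_r=\sigma_r(L)$. We observe the entries of $Y=L+N$ at which the weight matrix $W$ equals one.

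- **A1 (Incoherence):** Every row of $U$ and $V$ has squared norm at most $\nu\triangleq d/n$.
- **A2 (Missing data):** The $w_{ij}$ are independent Bernoulli($p$) variables.
- **A3 (Noise):** The variables $\xi_{ij}$ are independent of each other and of $W$, are symmetric about zero, and satisfy $\Pr(|\xi_{ij}|\le\zeta)\ge\alpha$. We have $N_{ij}=\xi_{ij}$, except on a fixed set with at most $b$ positions in each row and column, where the $N_{ij}$ are arbitrary fixed numbers.

For a square $\mu$-incoherent matrix, A1 holds for every $d\ge\mu r$. In the rectangular case $d$ also absorbs the aspect ratio, and A1 implies $m\nu\ge1$. No moments are assumed in A3, and $\zeta=0$ is allowed. Throughout,
$$\beta\triangleq\sqrt{n/p}+b .$$

The methods in [1] minimize $\|W\odot(Y-PX)\|_1$ over $P\in\mathbb R^{m\times k}$ and $X\in\mathbb R^{k\times n}$. To *rectify* $X$ is to make its rows orthonormal by a QR decomposition without changing $G=PX$. The update of $P$ then adds a multiple of $(W\odot\operatorname{sgn}(Y-G))X^T$. The update of $X$ is symmetric. Each update costs $O(\|W\|_1k+nk^2)$ arithmetic operations, where $\|W\|_1$ is the number of observations.

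We use three known inequalities. The first is the Schur multiplier bound [21]
$$\|A\odot ZZ'^T\|\le\|A\|\,\|Z\|_{2,\infty}\|Z'\|_{2,\infty}.\tag{1}$$
Second, let $A$ be symmetric of order at most $2n$, with independent centered entries on and above the diagonal. If the entries are bounded by $\rho$ and the variances in each row sum to at most one, then [22, Cor. 3.12 and Rem. 3.13]
$$\Pr(\|A\|\ge C+u)\le 2n\,e^{-cu^2/\rho^2}.\tag{2}$$
Third, let $v_j$ be independent centered vectors in a Hilbert space, with $\|v_j\|\le\rho$ and $\sum_j\mathbb E(v_j^Ty)^2\le\gamma^2$ for all unit vectors $y$. By Talagrand's inequality [23], with probability at least $1-e^{-u}$,
$$\Big\|\sum_jv_j\Big\|\le C\Big[\Big(\sum_j\mathbb E\|v_j\|^2\Big)^{1/2}+\gamma\sqrt u+\rho u\Big].\tag{3}$$

## III. Proposed Method: $l_1$-ARG$_C$

### A. Smoothed Gradient and Step Size

In [1], the signum function is obtained as the limit of
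$$\operatorname{sgn}_\epsilon(x)=x/\sqrt{x^2+\epsilon^2},$$
and the dual variant of ARG clips the residual at a level that is repeatedly halved. We combine these ideas by keeping $\epsilon$ positive and halving it at each iteration. Given the iterate $G_{t-1}$ and a step size $s_t$, define
$$M_t=G_{t-1}+\frac{s_t\epsilon_t}{p}\,W\odot\operatorname{sgn}_{\epsilon_t}(Y-G_{t-1}).\tag{4}$$
For rectified $X$, the assignment $P\leftarrow M_tX^T$ is the update of [1] with a smoothed sign. We call it, and its counterpart $X\leftarrow P^TM_t$, a *plain update*.

Let $h(x)=(1+x^2)^{-3/2}$, so that $\epsilon\operatorname{sgn}_\epsilon'(x)=h(x/\epsilon)$. This function satisfies
$$|h'|\le\tfrac32h,\qquad h(2x)\ge h(x)/8,\qquad h(1)>\tfrac13,\qquad h(5/4)>\tfrac15.\tag{5}$$
As in [1], one step size serves the whole matrix. We obtain it from the average curvature instead of a weighted median:
$$\hat a_t=\frac1{pmn}\sum_{ij}w_{ij}\,h\Big(\frac{(Y-G_{t-1})_{ij}}{\epsilon_t}\Big),\qquad s_t=\max\{s_{t-1},\lfloor1/\hat a_t\rfloor_\delta\}.\tag{6}$$
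Here $\delta$ is a small numerical constant, and $\lfloor\cdot\rfloor_\delta$ rounds down to an integer power of $e^{\delta/4}$. The method stops if $s_t$ exceeds $s_{\max}\triangleq\delta^3/(\nu\beta)$.

### B. Finding Weak Directions

A direction of $L$ cannot be detected while it is weaker than the noise in $M_t$. Until all $k$ directions are strong, we therefore use a *restart*. It alternates rectified updates from a random factor with $M_t$ held fixed, and then shrinks the singular values by $\lambda_t$. This is randomized subspace iteration [24] followed by soft thresholding [25].

### C. Summary of the Algorithm

**Algorithm 1** $l_1$-ARG$_C$

1. Input: $W\odot Y$, $W$, $p$, $b$, $d$, $k$, $\epsilon_0$, $T$
2. $G_0\leftarrow0$, $s_0\leftarrow1$, $\lambda_0\leftarrow\epsilon_0\beta/\delta$, mode $\leftarrow$ restart
3. **for** $t=1,\dots,T$ **do**
4. &emsp;$\epsilon_t\leftarrow\epsilon_{t-1}/2$; compute $s_t$ by (6); **if** $s_t>s_{\max}$, leave the loop
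5. &emsp;$\lambda_t\leftarrow s_t\epsilon_t\beta/\delta$; **if** $s_t\ne s_{t-1}$, mode $\leftarrow$ restart
6. &emsp;**if** mode = restart: $(P,X)\leftarrow$ Restart$(M_t,\lambda_t)$, and set mode $\leftarrow$ P if $\sigma_k(PX)\ge\lambda_t/\delta$
7. &emsp;**else if** mode = P: rectify $X$, $P\leftarrow M_tX^T$, mode $\leftarrow$ X
8. &emsp;**else**: rectify $P$, $X\leftarrow P^TM_t$, mode $\leftarrow$ P
9. &emsp;$G_t\leftarrow PX$
10. **end for**
11. Output: the iterate $\hat G=G_t$, $t\ge 0$, with the smallest $\lambda_t$

**Algorithm 2** Function: Restart$(M,\lambda)$

1. Draw $X\in\mathbb R^{k\times n}$ with independent standard Gaussian entries
2. Repeat $\lceil C\log(nT)\rceil$ times: rectify $X$, $P\leftarrow MX^T$, rectify $P$, $X\leftarrow P^TM$
3. Output: $(P,\mathcal S_\lambda(X))$

The iterates are stored as factors, and $M_t$ as a low-rank plus a sparse matrix. A restart thus costs $O(\log(nT))$ updates.

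### D. Recovery Guarantees

In both theorems, $\delta$ is a sufficiently small numerical constant and $C$ is a sufficiently large one.

*Theorem 1:* Assume A1–A3 with identically distributed $\xi_{ij}$. Let $r\le k\le m$, $\epsilon_0\ge\|L\|+\zeta$, and
$$d\ge C\log n\,\log(2T),\qquad \alpha\ge Cd\Big(\frac1{\sqrt{pn}}+\frac bn\Big).\tag{7}$$
With probability at least $1-n^{-10}$, Algorithm 1 has the following properties.

1) Every iteration $t\le T$ with $2^{-t}\epsilon_0\ge\zeta$ is carried out, and $\|G_t-L\|\le C\beta2^{-t}\epsilon_0/\alpha$.

2) The output has rank at most $r$, and
$$\max\Big\{\|\hat G-L\|,\ \frac{\|\hat G-L\|_F}{\sqrt r},\ \frac{\|\hat G-L\|_{\max}}{\nu}\Big\}\le\frac{C\beta}{\alpha}\,(\zeta+2^{-T}\epsilon_0).\tag{8}$$

3) The total cost is $O(T\log(nT))$ updates. If $k=r$, all but $O(\log(n\epsilon_0/\sigma_r))$ iterations consist of one plain update.

The algorithm is not given $\alpha$, $\zeta$, or the noise law. Overestimating $\epsilon_0$ by a factor adds only its logarithm to $T$. When $\zeta=0$, the target accuracy enters (7) only through a double logarithm.

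*Theorem 2:* Assume A1–A3, where the $\xi_{ij}$ may have different laws. Let $Cr/\alpha^2\le k\le m$, $\epsilon_0\ge\|L\|$, and
$$d\ge C\log(nT),\qquad \alpha^5\ge Crd\Big(\frac1{\sqrt{pn}}+\frac bn\Big).\tag{9}$$
Starting from $G_0=0$, perform a restart at every iteration, with
$$s_t=1,\qquad\epsilon_t=(1-\alpha/10)^t\epsilon_0,\qquad\lambda_t=\epsilon_t\beta/(\delta\alpha).$$
With probability at least $1-n^{-10}$, every $t\le T$ with $\epsilon_t\ge\zeta$ satisfies
$$\|G_t-L\|_F\le C\sqrt r\,\beta\epsilon_t/\alpha^2,\qquad\|G_t-L\|_{\max}\le\epsilon_t.$$

## IV. Proof of Convergence

The difficulty is to keep every entry of the error below $\epsilon_t$ while the same outliers are reused at every iteration. We show the following.

1) If the error has a factorization with small rows, the random part of the gradient is small (Proposition 1).
2) Restarts and plain updates produce such a factorization again (Propositions 2 and 3).
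3) Algorithm 2 computes the shrinkage accurately (Proposition 4).

Each of (7) and (9) implies $1\le d\le\sqrt{pn}$, which we assume from now on.

### A. Leave-One-Out Families

A *line* is a row or a column of $Y$. We identify an $m\times n$ matrix $A$ with its dilation $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, whose rows are indexed by the $m+n$ lines. Ranks, singular values, and plain updates always refer to the rectangular matrices. Let $Q=\operatorname{diag}(UU^T,VV^T)$.

*Definition 1 (Family):* A family is a list $Z=(Z^0,Z^1,\dots,Z^{m+n})$ of random matrices of equal size such that, for $l\ge1$, the member $Z^l$ is a function of the variables $(w_{ij},\xi_{ij})$ outside line $l$.

Operations on families are memberwise, and a fixed matrix is a constant family. A member whose defining formula is meaningless is set to zero. Rows may lie in the sequence space $\ell_2$. Define
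$$\operatorname{op}(Z)=\max_l\|Z^l\|,\quad\operatorname{row}(Z)=\frac{\max_l\|Z^l\|_{2,\infty}}{\sqrt\nu},\quad\operatorname{dif}(Z)=\frac{\max_{l,l'}\|Z^l-Z^{l'}\|_F}{\sqrt\nu},$$
and put $|Z|=\operatorname{op}(Z)+\operatorname{dif}(Z)$ and $\langle Z\rangle=|Z|+\operatorname{row}(Z)$. The definitions give
$$|Z^T|=|Z|,\quad|ZS|\le|Z||S|,\quad\langle ZS\rangle\le\langle Z\rangle|S|,\quad\langle[Z,S]\rangle\le\langle Z\rangle+\langle S\rangle.$$
By the Neumann series, $|(I+Z)^{-1}|\le2$ if $|Z|\le1/2$. The entries of $ZZ'^T$ are at most $\nu\langle Z\rangle\langle Z'\rangle$ in magnitude. By A1, each of $\langle U\rangle$, $\langle V\rangle$, and $\langle Q\rangle$ is at most $2$.

Fix a deterministic *schedule*, that is, the numbers $\epsilon_t,s_t,\lambda_t$ and the type of each update. We define error families $E_t$, starting from $E_0=-L$. Given $E=E_{t-1}$, and omitting the index $t$, let
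$$\phi_{ij}(x)=x+s\epsilon\,\mathbb E\operatorname{sgn}_\epsilon(\xi_{ij}-x),\qquad\Phi^l_{ij}=\phi_{ij}(E^l_{ij}),$$
$$\Xi^l_{ij}=E^l_{ij}+\frac{s\epsilon}{p}w_{ij}\operatorname{sgn}_\epsilon(N_{ij}-E^l_{ij})-\Phi^l_{ij},$$
except that $\Xi^l$ is set to zero on line $l$ when $l\ge1$. Put
$$M=L+\Phi+\Xi.$$
Then $M^0$ is the matrix (4). We obtain $L+E_t^l$ by applying the scheduled update to $M^l$. A plain update projects $M^l$ onto the row or column space of $L+E^l$. A restart gives $\mathcal S_\lambda(M^l)$ for $l\ge1$, and the output of Algorithm 2 for $l=0$. Thus $E_t$ is a family, and $E^0_t=G_t-L$.

By the symmetry of the noise,
$$\phi_{ij}(0)=0,\qquad\phi_{ij}'(x)=1-s\,\mathbb E\,h((\xi_{ij}-x)/\epsilon).\tag{10}$$

### B. Random Part of the Gradient

*Proposition 1:* Let $Z,Z',S$ be families with $m+n$ rows, and let $\tau=C_1s\epsilon\beta$ for a suitable numerical constant $C_1$. There is an event of probability at least $1-Cne^{-d}$, defined without the members of index $0$, on which the following holds. If $E=ZZ'^T$ and $\nu\langle Z\rangle\langle Z'\rangle\le\epsilon/4$, then for all $l,l',l''$,
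$$\operatorname{op}(\Xi)\le\tau,\qquad\|(\Xi^l-\Xi^{l'})S^{l''}\|_F\le\tau\sqrt\nu\,\langle S\rangle,\qquad\langle\Xi S\rangle\le\tau\langle S\rangle.\tag{11}$$

*Proof:* In the strip $|\operatorname{Im}z|\le\epsilon/2$ we have $\operatorname{Re}(z^2+\epsilon^2)>|z|^2$. Hence $\operatorname{sgn}_\epsilon$ is analytic and bounded by one there. Cauchy's estimates give, for real $y$ and $|x|<\epsilon/2$,
$$\operatorname{sgn}_\epsilon(y-x)=\sum_{q\ge0}c_q(y)(2x/\epsilon)^q,\qquad|c_q(y)|\le1.$$
Let $A_q$ be the dilation of the matrix with entries $\beta^{-1}[p^{-1}w_{ij}c_q(N_{ij})-\mathbb Ec_q(\xi_{ij})]$. Let $A_q^l$ be $A_q$ with row and column $l$ set to zero, and $A_q^0=A_q$. Define
$$F^{l,l'}=\sum_{q\ge0}A_q^l\odot(2E^{l'}/\epsilon)^{\odot q}.$$
Under the hypothesis, $\Xi^l=s\epsilon\beta F^{l,l}$.

We first define the event. The entries of $A_q$ have variance at most $1/(p\beta^2)\le1/n$, and they differ from their means by at most $2/(p\beta)\le2/d$. The means vanish outside the exceptional set of A3, so the absolute row sums of $\mathbb EA_q$ are at most $2b/\beta\le2$. By (2), except with probability $2ne^{-(q+1)d}$,
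$$\|A_q\|\le C(q+1).\tag{12}$$

Fix a line $i$ and condition on the data outside it. This fixes the rows $Z'^i_j$ and $S^i_j$ of $Z'^i$ and $S^i$, while row $i$ of $A_q$ has at most $n$ independent random entries. By (1), the Gram matrix of the vectors $(Z'^i_j)^{\otimes q}\otimes S^i_j$ has norm at most $\|Z'^i\|_{2,\infty}^{2q}\|S^i\|^2$. We apply (3) with $u=(q+1)d$ to the centered sum, and use the row sums of $\mathbb EA_q$ for the mean. This gives
$$\Big\|\sum_j(A_q)_{ij}(Z'^i_j)^{\otimes q}\otimes S^i_j\Big\|\le C(q+1)\|Z'^i\|_{2,\infty}^q\big(\|S^i\|_{2,\infty}+\sqrt\nu\|S^i\|\big).\tag{13}$$
The event is that (12) and (13) hold for all $q$ and $i$. A union bound gives its probability. The rest of the proof is deterministic.

Let $z_j^l,x_j^l,y_j^l$ be the rows of $Z^l,Z'^l,S^l$ divided by $\sqrt\nu\langle Z\rangle$, $\sqrt\nu\langle Z'\rangle$, and $\sqrt\nu\langle S\rangle$, respectively. They have norm at most one. Moreover, $\sum_j\|x_j^l-x_j^{l'}\|^2\le1$, and likewise for $z$ and $y$. We have $2E^l_{ij}/\epsilon=\theta\,z_i^{lT}x_j^l$ with $\theta\le1/2$. By homogeneity, we now take $\sqrt\nu\langle S\rangle=1$.

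For every choice of superscripts,
$$\Big\|\sum_j(A_q^l)_{ij}\,x_j^{l_1}\otimes\cdots\otimes x_j^{l_q}\otimes y_j^{l''}\Big\|\le C(q+1)^2.\tag{14}$$
Indeed, (13) covers the case in which $l=0$ and all other superscripts equal $i$. By the Cauchy–Schwarz inequality, changing one of these $q+1$ superscripts changes the sum by at most $\|A_q\|$. Passing from $A_q$ to $A_q^l$ either removes one term or makes the sum zero.

By (1) and (12), and by contracting (14) with $(z_i^{l'})^{\otimes q}$, we obtain
$$\|F^{l,l'}\|\le C,\qquad\|F^{l,l'}S^{l''}\|_{2,\infty}\le C\sum_q(q+1)^2\theta^q\le C.\tag{15}$$

It remains to bound the differences. We have $F^{0,l}-F^{l,l}=e_lv^T+ve_l^T$, where $v^T$ is row $l$ of $F^{0,l}$. Hence (15) gives $\|(F^{0,l}-F^{l,l})S^{l''}\|_F\le C$.

Next, the $q$th term of $F^{0,0}-F^{0,l}$ telescopes into $q$ matrices with entries
$$\theta^qA'_{ij}\big[(z_i^0-z_i^l)^Tx_j^0+z_i^{lT}(x_j^0-x_j^l)\big].$$
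Here $A'_{ij}$ is $(A_q)_{ij}$ times $q-1$ factors of the form $z_i^Tx_j$, so $\|A'\|\le\|A_q\|$ by (1). Multiply by $S^{l''}$ and omit $\theta^q$. By (14), row $i$ of the first part has norm at most $C(q+1)^2\|z_i^0-z_i^l\|$, so this part has Frobenius norm at most $C(q+1)^2$. Row $i$ of the second part is the contraction of $\sum_jA'_{ij}(x_j^0-x_j^l)\otimes y_j^{l''}$ with $z_i^l$. Its Frobenius norm is therefore at most
$$\|A'\|\Big(\sum_j\|x_j^0-x_j^l\|^2\Big)^{1/2}\le C(q+1).$$

Summing over $q$ gives $\|(F^{0,0}-F^{l,l})S^{l''}\|_F\le C$. Together with (15) and the triangle inequality, this proves the first two bounds in (11). The third follows from these, (15), and
$$\Xi^lS^l-\Xi^{l'}S^{l'}=(\Xi^l-\Xi^{l'})S^l+\Xi^{l'}(S^l-S^{l'}).\qquad\blacksquare$$

### C. Effect of One Update

We denote the error family after an update by $E^+$. A restart is *accurate* if its rectangular output is within $\nu\lambda/2$ of $\mathcal S_\lambda(M^0)$ in the Frobenius norm. For a fixed number $\omega\ge1$, define
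$$K_0=[\omega Q,\ \Phi/\lambda],\qquad K=[K_0,\ (4\Xi/\lambda)K_0,\ (4\Xi/\lambda)^2K_0,\ \dots].$$

*Proposition 2:* Suppose that $\tau\le\lambda/8$, $\langle\Phi\rangle\le\omega\lambda$, and (11) holds for $S=K$. There is a numerical constant $C_3\ge2$ such that, after an accurate restart,
$$\|E^{+l}\|_F\le\|\Phi^l\|_F+C_3\sqrt r\,\lambda\quad\text{for all }l,\tag{16}$$
$$\operatorname{row}(E^+)+\operatorname{dif}(E^+)\le\operatorname{row}(\Phi)+\operatorname{dif}(\Phi)+C_3\big(\lambda+\operatorname{op}(\Phi)+\tau\omega\big).\tag{17}$$
Moreover, $E^+=\lambda ZZ'^T$ for explicit families with $\langle Z\rangle,\langle Z'\rangle\le C_3\omega$.

*Proof:* First suppose that the restart is exact. Since $\operatorname{op}(4\Xi/\lambda)\le1/2$, the quantity $\langle K\rangle$ is finite. The identity $K=[K_0,4\Xi K/\lambda]$ and (11) give $\langle K\rangle\le3\omega+\langle K\rangle/2$. Thus $\langle K\rangle\le6\omega$.

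Let $\Pi$ be the spectral projector of $M$ for the eigenvalues of magnitude greater than $\lambda/2$. Let $R$ be the pseudoinverse of $M\Pi$, so that $\operatorname{op}(R)\le2/\lambda$. Iterating $\Pi=MR=(L+\Phi)R+\Xi\Pi R$ gives
$$\Pi=\sum_{j\ge0}(4\Xi/\lambda)^jK_0\begin{pmatrix}LR/\omega\\ \lambda R\end{pmatrix}(\lambda R/4)^j.$$
The matrix $LR=\Pi-\Phi R-\Xi R$ has norm at most $4\omega$, whatever the size of $L$. Hence $\Pi=K\Gamma$ with $\operatorname{op}(\Gamma)\le C$. By (11),
$$\operatorname{row}(\Pi)\le C\omega,\quad\operatorname{row}(\Xi\Pi)\le C\tau\omega,\quad\|(\Xi^l-\Xi^{l'})\Pi^{l''}\|_F\le C\tau\omega\sqrt\nu.\tag{18}$$

Let $g$ be a Lipschitz function that vanishes on $[-\lambda/2,\lambda/2]$. For eigenpairs $(x,u)$ of $M^l$ and $(x',u')$ of $M^{l'}$,
$$u^T\big(g(M^l)-g(M^{l'})\big)u'=\frac{g(x)-g(x')}{x-x'}\,u^T(M^l-M^{l'})u',$$
where the quotient is taken as zero if $x=x'$. The quotient vanishes when both $|x|$ and $|x'|$ are at most $\lambda/2$. We sum the squares separately for $\Phi$ and $\Xi$, and use (18) for the latter. This yields
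$$\operatorname{dif}(g(M))\le\operatorname{Lip}(g)\big(\operatorname{dif}(\Phi)+C\tau\omega\big).\tag{19}$$

Put $f(x)=(1-\lambda/|x|)_+$, with $f(0)=0$, so that $\mathcal S_\lambda(M)=Mf(M)$. Since $xf(x)$ is 1-Lipschitz, (19) bounds $\operatorname{dif}(E^+)$ by $\operatorname{dif}(\Phi)+C\tau\omega$. Also, $\operatorname{op}(E^+)\le2\lambda+\operatorname{op}(\Phi)$. In the decomposition
$$E^+=\Phi f(M)+\Xi\Pi f(M)+L(f(M)-I),$$
the last term has its columns in the range of $Q$ and has norm at most $\operatorname{op}(E^+)+\operatorname{op}(\Phi)+\tau$. By A1 and (18),
$$\operatorname{row}(E^+)\le\operatorname{row}(\Phi)+C\big(\lambda+\operatorname{op}(\Phi)+\tau\omega\big).$$
This proves (17) and $\langle E^+\rangle\le C\omega\lambda$.

Let $\chi(x)=\min\{1,(2|x|/\lambda-1)_+\}$. By (18) and (19), $\langle\chi(M)\rangle\le C\omega$. The family $D=(I-Q)E^+=(I-Q)\mathcal S_\lambda(M)$ satisfies $D=D\chi(M)$ and $\langle D\rangle\le3\langle E^+\rangle$. Therefore
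$$E^+=E^+Q+\chi(M)D^T,$$
and we take $Z=[E^+/\lambda,\chi(M)]$ and $Z'=[Q,D/\lambda]$.

The matrix $\mathcal S_\lambda(L+\Xi^l)$ has rank at most $r$ and is within $2\lambda$ of $L$ in the spectral norm. Nonexpansiveness of $\mathcal S_\lambda$ now gives (16).

Finally, an accurate restart adds a family $\Delta$ whose only nonzero member is $\Delta^0$, with $\|\Delta^0\|_F\le\nu\lambda$. Then $\langle\Delta\rangle\le3\sqrt\nu\lambda$, which changes only the constants in (16) and (17). We append $\Delta/(\lambda\sqrt\nu)$ to $Z$ and $\sqrt\nu I$ to $Z'$, which increases their norms by at most $3$ and $2$. ∎

For plain updates we use rectangular matrices and normalized bases. Let $J$ be a family of $m\times r$ matrices with $\langle J\rangle\le\sigma_r/2$. Then $U\Sigma+J$ has rank $r$, and its range has the basis $B'=(U\Sigma+J)(\Sigma+U^TJ)^{-1}$. This basis satisfies $U^TB'=I$ and
$$(B'-U)\Sigma=(I-UU^T)J(I+\Sigma^{-1}U^TJ)^{-1},\qquad\langle(B'-U)\Sigma\rangle\le6\langle J\rangle.\tag{20}$$
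The same holds with $V$ in place of $U$. Put $C_2=12C_3^2$.

*Proposition 3:* Let $k=r$, $\langle\Phi\rangle\le\lambda/8$, $\tau\le\lambda/8$, and $\lambda\le\sigma_r/(2C_2)$. Suppose that the row space of $L+E$ has a basis $B$ with
$$V^TB=I,\qquad\langle(B-V)\Sigma\rangle\le C_2\lambda,$$
and that (11) holds for $S=B$ padded with zero rows. After a plain update of $P$, we have $E^+=\lambda ZZ'^T$ for explicit families with $\langle Z\rangle,\langle Z'\rangle\le C$. The column space of $L+E^+$ has a basis $B'$ with $U^TB'=I$ and $\langle(B'-U)\Sigma\rangle\le6\lambda$. The transposed statement holds for an update of $X$.

*Proof:* We have $\langle B-V\rangle\le1/2$ and $B^TB=I+(B-V)^T(B-V)$. Thus $\langle B\rangle\le3$ and $|(B^TB)^{-1}|\le2$, and the projector $\Pi_B=B(B^TB)^{-1}B^T$ satisfies $\langle\Pi_B\rangle\le18$. For $H=\Phi+\Xi$, (11) gives $\langle HB\rangle\le\lambda$.

The new iterate is $M\Pi_B$. Since $B^T(I-\Pi_B)=0$,
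$$E^+=HB\,[B(B^TB)^{-1}]^T+U\,[(I-\Pi_B)(B-V)\Sigma]^T.$$
Each term has one factor of norm at most $C\lambda$ and one of norm at most $C$. Concatenating the factors, and those of the transpose, gives the factorization of the dilation. The new column space is the range of $MB=U\Sigma+HB$, so (20) completes the proof. ∎

*Proposition 4:* Let $M$ be a fixed $m\times n$ matrix with $\sigma_{k+1}(M)\le\lambda/4$. Algorithm 2 is accurate except with probability $n^{-11}/T$.

*Proof:* Write $M=M'+M''$, where $M'$ consists of the singular triples $(\hat\sigma_j,\hat u_j,\hat v_j)$ with $\hat\sigma_j>\lambda$. Let $\hat V$ contain the leading $k$ right singular vectors. Let $\Omega$ be the initial $X^T$, and put $\Omega_1=\hat V^T\Omega$.

After $q+1$ rounds, the range of $P$ contains that of $(MM^T)^qM\Omega$. The vector $\Omega\Omega_1^{-1}e_j$ is $\hat v_j$ plus a vector orthogonal to $\hat V$. Applying $\hat\sigma_j^{-2q}(MM^T)^qM$ to it, for each triple in $M'$, gives
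$$\|(I-PP^T)M'\|_F\le\sqrt k\,\lambda\,16^{-q}\|\Omega\|\|\Omega_1^{-1}\|.$$
The norm of each row of $\Omega_1^{-1}$ is distributed as the reciprocal of the absolute value of a standard Gaussian. Also, $\mathbb E\|\Omega\|_F^2=nk$. Hence both norms are at most $(nT)^C$ with the stated probability, and $q=C\log(nT)$ makes the right side at most $\nu\lambda/4$.

Let $\hat U$ contain the left singular vectors of $M'$, and put
$$\tilde M=M'+(I-\hat U\hat U^T)PP^TM''.$$
The second term has norm at most $\lambda$, and its row and column spaces are orthogonal to those of $M'$. Thus $\mathcal S_\lambda(\tilde M)=\mathcal S_\lambda(M)$. Since $\hat U^TM''=0$,
$$\tilde M-PP^TM=(I-PP^T)M'+\hat U\hat U^T(I-PP^T)M''.$$
The last term has Frobenius norm at most $\lambda\|(I-PP^T)\hat U\|_F\le\|(I-PP^T)M'\|_F$. The output is $\mathcal S_\lambda(PP^TM)$, so nonexpansiveness proves the claim. ∎

### D. Proof of Theorem 1

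Put $a_t=\mathbb E\,h(\xi_{11}/\epsilon_t)$. By (5), $a_{t-1}/8\le a_t\le a_{t-1}\le1$, and $a_t\ge\alpha/3$ whenever $\epsilon_t\ge\zeta$. By (7), $s_{\max}\ge4/\alpha$.

Consider the schedules of length at most $T$ that the control flow of Algorithm 1 permits. Each satisfies
$$\lambda_{t-1}\le2\lambda_t,\qquad\nu\lambda_t\le\delta^2\epsilon_t,\qquad\tau=C_1\delta\lambda_t.\tag{21}$$
Call such a schedule *valid* if $|s_ta_t-1|\le\delta$ at every iteration, and if $k=r$ and $\lambda_t\le\lambda_{t-1}\le\delta\sigma_r$ at every plain update.

*1) A fixed valid schedule:* We use Proposition 1 once per iteration, with $S=K$ (for $\omega=1$) or $S=B$. On these events, and as long as the restarts are accurate, we claim that
$$E_t=\lambda_tZ_tZ_t'^T,\qquad\langle Z_t\rangle,\langle Z_t'\rangle\le C_0.\tag{22}$$
Here $C_0$ is the larger of $C_3$ and the constant in Proposition 3. It does not depend on $\delta$, which is chosen afterward. For $t=0$, take $Z_0=-L/\lambda_0$ and $Z_0'=Q$.

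Assume (22) at $t-1$. By (21), $\nu C_0^2\lambda_{t-1}\le\delta\epsilon_t$. Thus Proposition 1 applies, the entries of $E=E_{t-1}$ are at most $\delta\epsilon_t$, and $\nu\langle E\rangle\le\delta\epsilon_t$.

All $\phi_{ij}$ equal one function $\phi$. By (5), (10), and validity, $|\phi'(0)|\le\delta$, and $|\phi''|\le C/\epsilon_t$ on $[-\epsilon_t,\epsilon_t]$. Hence $\phi$ is $C\delta$-Lipschitz on $[-\delta\epsilon_t,\delta\epsilon_t]$, which bounds $\operatorname{row}(\Phi)$ and $\operatorname{dif}(\Phi)$ by $C\delta\langle E\rangle$. The symmetric matrix $\Phi^l-\phi'(0)E^l$ has absolute row sums, and therefore spectral norm, at most $C\nu\langle E\rangle^2/\epsilon_t$. It follows that
$$\langle\Phi\rangle\le C\delta\langle E\rangle\le\lambda_t/8,\qquad\|M_t-L\|\le\lambda_t/4.\tag{23}$$

If iteration $t$ is a restart, Proposition 2 gives (22). By (23), Proposition 4 applies, and all members of $L+E_t$ have rank at most $r$.

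If iteration $t$ is a plain update, we check the hypothesis on the basis in Proposition 3. After another plain update, it holds because $6\lambda_{t-1}\le C_2\lambda_t$. After a restart, $\langle E^TU\rangle\le C_3^2\lambda_{t-1}\le\sigma_r/2$. The row space of $L+E$ is then the range of $(L+E)^TU=V\Sigma+E^TU$, and (20) gives the bound $6C_3^2\lambda_{t-1}\le C_2\lambda_t$. Proposition 3 now gives (22).

*2) The schedule chosen by the algorithm:* The step size takes $O(\delta^{-1}\log n)$ values, in increasing order. For each value, the algorithm performs some restarts followed by some plain updates. The number of schedules is therefore at most
$$(T+1)^{C\delta^{-1}\log n}\le e^{d/2}.$$
By (7), the events used in part 1 hold for all valid schedules simultaneously, except with probability $n^{-12}$.

Let $\tilde a_t=(pmn)^{-1}\sum w_{ij}h(N_{ij}/\epsilon_t)$, and consider the indices $t\le T$ with $a_t\ge1/(16s_{\max})$. For these,
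$$|\mathbb E\tilde a_t-a_t|\le b/n\le16\delta^3a_t,\qquad pmn\,a_t\ge\frac{pmn\,\nu\beta}{16\delta^3}\ge\frac d{16\delta^3}.$$
The Chernoff bound gives $|\log(\tilde a_t/a_t)|\le\delta/8$ for all of them, except with probability $2Te^{-d}\le n^{-12}$.

We now show by induction that the actual schedule is valid and satisfies $s_ta_t\le e^{\delta/4}$. Suppose that this holds through $t-1$. Then $a_{t-1}\ge1/(2s_{\max})$, where for $t=1$ we use $a_0\ge\alpha/3$. So the preceding estimate applies to $t$. By (21) and (22), $\|G_{t-1}-L\|_{\max}\le2C_0^2\delta^2\epsilon_t$. Hence (5) gives $|\log(\hat a_t/\tilde a_t)|\le\delta/8$. Since $a_t\le a_{t-1}$, the rule (6) yields
$$e^{-\delta/2}\le s_ta_t\le e^{\delta/4}.\tag{24}$$

A plain update at $t$ is preceded by a restart at some $t'<t$ with the same step size and with $\sigma_k(G_{t'})\ge\lambda_{t'}/\delta$. Then $\sigma_k(M_{t'})\ge\lambda_{t'}/\delta+\lambda_{t'}$, and (23) gives $\sigma_k(L)\ge\lambda_{t'}/\delta$. Thus $k=r$ and $\lambda_t\le\lambda_{t-1}\le\delta\sigma_r$, which completes the induction.

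Each restart uses fresh Gaussian variables. By Proposition 4, the probability that one of them is the first to be inaccurate is at most $n^{-11}$. The total failure probability is at most $n^{-10}$.

*3) Error and cost:* While $\epsilon_t\ge\zeta$, (24) gives $s_t\le4/\alpha\le s_{\max}$. So the algorithm does not stop, and $\lambda_t\le4\beta\epsilon_t/(\delta\alpha)$. With (22), this proves statement 1).

The last such index $t\le T$ has $\epsilon_t\le2\zeta+2^{-T}\epsilon_0$, and the output has a threshold no larger than this $\lambda_t$. Every iterate has rank at most $r$, so (22) gives (8).

Finally, let $k=r$ and $t\ge\log_2(n\epsilon_0/\sigma_r)$. By (21), $\lambda_t\le\delta^2\sigma_r$. By (22), every restart then passes the test in line 6. From that time on there is at most one restart for each value of the step size. This proves statement 3). ∎

### E. Proof of Theorem 2

The schedule is deterministic, and $\tau=C_1\delta\alpha\lambda_t\le\lambda_t/8$. Put
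$$\omega_1=10C_3\sqrt r/\alpha,\qquad\omega_2=40C_3\omega_1/\alpha,\qquad\omega=\omega_1+\omega_2.$$
We prove by induction, while $\epsilon_t\ge\zeta$, that
$$\max_l\|E_t^l\|_F\le\omega_1\lambda_t,\qquad\operatorname{row}(E_t)+\operatorname{dif}(E_t)\le\omega_2\lambda_t,\tag{25}$$
and that $E_t=\lambda_tZ_tZ_t'^T$ with $\langle Z_t\rangle,\langle Z_t'\rangle\le C_3\omega$. These statements hold for $E_0=-L$.

Assume them at $t-1$. By (9), $\nu(C_3\omega)^2\lambda_{t-1}\le\epsilon_t/4$. So Proposition 1 applies with $S=K$, and the entries of $E_{t-1}$ are at most $\epsilon_t/4$. On that range, (5) and (10) give $0\le\phi_{ij}'\le1-\alpha/5$. Since $(1-\alpha/5)\lambda_{t-1}\le(1-\alpha/10)\lambda_t$,
$$\|\Phi^l\|_F\le(1-\tfrac\alpha{10})\omega_1\lambda_t,\qquad\operatorname{row}(\Phi)+\operatorname{dif}(\Phi)\le(1-\tfrac\alpha{10})\omega_2\lambda_t.$$
In particular, $\langle\Phi\rangle\le\omega\lambda_t$. By the assumption on $k$,
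$$\sigma_{k+1}(M_t)\le\tau+\omega_1\lambda_t/\sqrt{k-r+1}\le\lambda_t/4,$$
so Proposition 4 applies.

Proposition 2 now gives the new factorization, and (16) gives the first bound in (25). If $C_1C_3\delta\le1/40$, the last term of (17) is at most
$$C_3(2\omega_1+2C_1\delta\alpha\omega_2)\lambda_t\le\alpha\omega_2\lambda_t/10.$$
This gives the second bound and completes the induction.

The failure probability is at most $CTne^{-d}+n^{-11}\le n^{-10}$. The Frobenius bound in the theorem follows from (25), and the entrywise bound follows from the factorization. ∎

## V. Limits of Recovery

The following observations show in what sense Theorem 1 is optimal. They adapt known arguments: the Gaussian comparison in [6], the planted clique reduction of Chen [26], and the rejection kernels of [27].

*Proposition 5:* Let $m=n$.

1) Let $d\ge2r$, $\alpha\le1/4$, $\zeta>0$, and $b=0$. For some identically distributed noise satisfying A3, every estimator has $\sup_L\mathbb E\|\hat G-L\|_F^2\ge rn\zeta^2/(16p\alpha^2)$, where $L$ ranges over the rank-$r$ matrices satisfying A1.

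2) Let $p=1$, $b=0$, $\zeta=0$, $\alpha=1/3$, and $d=n^{1/2+\gamma}$ with $0<\gamma<1/2$. Suppose that a polynomial-time method attains entrywise error below $1/2$ with high probability whenever A1–A3 hold with identically distributed noise. Then a biclique of side $\lceil n^{1/2-\gamma}\rceil$, planted in a random bipartite graph of edge density $1/2$, can be found in randomized polynomial time.

3) If $b\ge\lceil n/d\rceil$, recovery under A1 is impossible in general, even with $p=1$ and $\xi=0$.

*Proof:* 1) Gaussian noise with standard deviation $\zeta/(4\alpha)$ satisfies A3. Choose $U$ and $V$ with all squared row norms equal to $r/n$, and let $L=U(uV^T+\Gamma)$ with $\|\Gamma\|_{\max}\le A$. For fixed $A$ and large $u$, all these matrices satisfy A1. The Fisher information for each entry of $\Gamma$ is $I=16p\alpha^2/\zeta^2$. Under independent cosine-squared priors on $[-A,A]$, the van Trees inequality [28] bounds the mean squared error of each entry below by $1/(I+\pi^2/A^2)$. Sum over the $rn$ entries and let $A\to\infty$.

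2) Let $f(x)=2^{-|x|}/3$ on the integers. Both $f(x-1)$ and $2f(x)-f(x-1)$ are probability mass functions. Draw $Y_{ij}$ from the first if $(i,j)$ is an edge, and from the second otherwise. Then $Y=L+N$, where $L$ is the indicator matrix of the biclique and the entries of $N$ are independent with law $f$. The matrix $L$ has rank one and satisfies A1, and $f(0)=1/3$. Rounding the estimate reveals the biclique.

3) Let $L$ be the indicator of a square block of side $\lceil n/d\rceil$. Both $L$ and $2L$ satisfy A1, and the exceptional set can erase either one. ∎

Thus, for $b=0$ and $\alpha\le1/4$, the Frobenius bound in (8) has the minimax order. For $p=1$ and $\alpha=1/3$, the exponent of $n$ in (7) is optimal for polynomial-time methods if the planted biclique conjecture holds. For constant $\alpha$, the allowance for arbitrary errors is optimal up to a constant.

## VI. Conclusion

We have shown that a rectified gradient method with decreasing smoothing and occasional shrinkage recovers an incoherent matrix of any condition number from dense symmetric outliers. It needs polylogarithmically many factor updates and no initial estimate. For identically distributed noise satisfying (7), it adapts to the unknown law and meets the limits described in Section V.

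Several restrictions remain. The dense noise must be independent and symmetric, and the constants have not been optimized or tested experimentally. For different noise laws, Theorem 2 needs the stronger condition (9). Under an additional joint incoherence assumption, convex programs allow a nearly linear rank and, at a small constant outlier fraction, arbitrary signs [3]. Whether polylogarithmically many updates suffice in that setting remains open.
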